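# Beyond the Efficiency Bound: Exact Limits of Safe Aggregation of Multiple Black-Box Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SADA estimator of Shan et al. (2025) combines $K$ black-box predictions with two asymptotic guarantees. Its error matrix never exceeds that of the labeled-only estimator, and it reaches the semiparametric efficiency bound if some prediction is the conditional mean. For a $p$-dimensional mean, we determine how far the second guarantee can be improved while the first holds uniformly. Let $\kappa$ be the signal-to-noise ratio multiplied by the unlabeled fraction. We prove two results. (i) A safe estimator can remove a positive fraction of the noise term in the efficiency bound. We characterize the largest such fraction by a lower bound for all estimators and a matching construction. (ii) When $p\to\infty$, $\log K=o(p)$ and $\kappa$ stays away from zero, we evaluate this fraction with its sharp constant. It vanishes exactly when $\kappa=o(\sqrt p+\log K)$. For fixed $K$ and $\kappa$, it is asymptotic to $2(e\kappa^2/p)^{1/4}$. For $\log K\gg\sqrt p$, the noise term can be removed entirely above the sharp threshold $\kappa=2\log K$.

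## 1 Introduction

When labels are expensive, predictions from pre-trained models offer a cheap source of additional precision. Their quality is rarely known, so a method that uses them should be protected against poor predictions and should profit from good ones.

Shan et al. (2025) call these requirements *safety* and *adaptivity*. Their Theorem 3.1 shows that the asymptotic covariance of SADA is at most that of the labeled-only estimator in the positive semi-definite order. Every linear contrast is therefore protected. Their Theorem 3.2(ii), applied to a mean, shows that SADA is semiparametrically efficient when an unknown one of the predictions equals $\mathbb E(Y\mid X)$.

These guarantees leave three questions. First, the efficiency bound concerns regular estimators, whereas safety only compares an estimator with the labeled-only mean. Can the margin between those two benchmarks be used to go below the bound? Second, Stein shrinkage produces large gains in high dimensions by accepting a large error in one direction. How much of that gain survives when every direction is protected? Third, what is the cost of not knowing which prediction is correct?

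We answer all three. First, we identify the exact minimax improvement available to safe estimators, and attain it under fourth-moment conditions alone. Second, we solve the resulting decision problem in high dimensions. A constant-factor improvement requires a signal-to-noise ratio of order $\sqrt p$, and a logistic shrinkage factor is optimal at that scale. Third, we show that choosing among $K$ predictions adds $2\log K$ to this scale, with a sharp constant.

### 1.1 Related work

**Prediction-powered inference.** Methods that correct predictions with labeled data include those of Angelopoulos et al. (2023a,b) and Ji et al. (2025); see also Zhang et al. (2019). Lee and Kim (2026) study their efficiency, and Cowen-Breen et al. (2026) prove minimax optimality for several predictors with known covariance. Mani et al. (2025) quantify the finite-sample cost of estimating the weights.

The closest method to ours is FAB-PPI (Cortinovis and Caron, 2025), which shrinks the estimated bias of one prediction toward zero. We use that idea. Its guarantees concern coverage, consistency and reversion to ordinary prediction-powered inference. Our subject is the best error compatible with uniform safety.

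**Doing well at a point.** Hodges and Lehmann (1952) and Bickel (1983, 1984) minimize risk under a favored hypothesis subject to a bound on the maximum risk. Our Gaussian problem with $p=K=1$ is Bickel's. Armstrong et al. (2023) develop this approach for misspecified models and compute optimal rules numerically in low dimensions. The reduction in our Theorem 3.1 follows the same invariance reasoning.

George (1986) shrinks toward several targets under total squared error. Efron and Morris (1972) limit the errors of individual coordinates in a fixed basis. With no safety constraint, the $K$-point problem is governed by the Fisher information of Gaussian mixtures, studied by Barletta and Dytso (2026). To our knowledge, the solution under a constraint on all directions, Theorem 4.1, is new even for $K=1$.

**Tools.** The scale $\sqrt p$ is familiar from honest confidence balls (Li, 1989). Derumigny and Schmidt-Hieber (2023) use changes of measure to obtain related bias–variance lower bounds. Our construction uses Q-aggregation (Rigollet, 2012; Dai et al., 2012). Our least favorable predictions come from soft covering (Wyner, 1975; Han and Verdú, 1993).

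### 1.2 Paper organization

Section 2 defines the problem. Section 3 gives the exact bound for fixed $p$ and $K$, and Section 4 evaluates it in high dimensions. Section 5 discusses its scope. The Supplement contains the proofs.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semi-definite order. Put $u^{\otimes2}=uu^\top$ and $x_+=\max(x,0)$. Throughout, $\zeta\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_p)$.

## 2 Setup

Let $P$ be the law of a feature $X$, an outcome $Y$ and predictions $\widehat Y_1,\dots,\widehat Y_K$, each in $\mathbb R^p$. Write $\widehat Y\in\mathbb R^{Kp}$ for the stacked predictions. We observe $N$ independent units, with $Y$ recorded for the first $n$, and assume $n/N\to\rho\in[0,1)$. The target is $\theta=\mathbb EY$, which corresponds to the score $y-\theta$ in SADA.

Let $\mathcal P_B$ contain the laws under which $Y$ and all predictions have fourth central moments, in Euclidean norm, at most $B$. For a sequence of estimators $\widehat\theta$, put
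$$M_n(\widehat\theta,P)=n\,\mathbb E_P(\widehat\theta-\theta)^{\otimes2}.$$
We call $\widehat\theta$ **safe** if, for every $B$, there are $e_n\to0$ such that
$$M_n(\widehat\theta,P)\preceq\operatorname{var}_P(Y)+e_nI\qquad\text{for all }P\in\mathcal P_B.\tag{1}$$
This is a uniform version of the guarantee of Shan et al. (2025). Uniformity excludes Hodges-type estimators, whose errors are large at distributions that move with $n$.

Fix positive definite matrices $\Sigma_g$ and $\Sigma_e$. Let $\mathcal C_B\subset\mathcal P_B$ contain the laws for which all predictions are functions of $X$, at least one equals $\mathbb E(Y\mid X)$, and
$$\operatorname{var}\{\mathbb E(Y\mid X)\}=\Sigma_g,\qquad \mathbb E\operatorname{var}(Y\mid X)=\Sigma_e.$$
On this class, the asymptotic covariance of SADA is the efficiency bound $\Sigma_e+\rho\Sigma_g$. We measure improvement by
$$\Delta_n(\widehat\theta,P)=\frac1p\operatorname{tr}\left[\Sigma_e^{-1}\{\Sigma_e+\rho\Sigma_g-M_n(\widehat\theta,P)\}\right].$$
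This is the fraction of the noise term $\Sigma_e$ that has been removed. The efficiency bound corresponds to $0$. An oracle that averages the correct prediction over all $N$ units achieves $1$ in the limit.

## 3 Safe aggregation below the efficiency bound

The answer is expressed through a Gaussian problem. Observe $Z=h+\xi$, with $h\in\mathbb R^p$ unknown. A rule $\delta(z)=z+\psi(z)$ has risk matrix $R(h,\delta)=\mathbb E\{\delta(Z)-h\}^{\otimes2}$ and *gain* $1-\operatorname{tr}R(h,\delta)/p$. Call it **$C$-safe** if $R(h,\delta)\preceq I+C$ for every $h$. Define
$$\Gamma(A,C)=\sup_{\delta\ C\text{-safe}}\ \min_{a\in A}\left\{1-\frac{\operatorname{tr}R(a,\delta)}p\right\},\qquad \Gamma_{p,K}(C)=\inf_{A\subset\mathbb R^p,\ 1\le|A|\le K}\Gamma(A,C).\tag{2}$$
The points of $A$ represent the means proposed by the predictions. The relevant matrix $C$ is the standardized margin between the labeled-only covariance and the efficiency bound:
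$$C=(1-\rho)\Sigma_e^{-1/2}\Sigma_g\Sigma_e^{-1/2}.\tag{3}$$

**Proposition 1.** *For every $p$ and $K$, the function $\Gamma_{p,K}$ is nondecreasing, continuous and strictly positive on positive definite matrices.*

Algorithm 1 converts Gaussian rules into a semi-supervised estimator. For large $n$, set
$$\ell=\log n,\quad D=\log\ell,\quad m=\lceil n/\ell\rceil,\quad n'=n-m,\quad \rho'=n'/(N-m).$$
The first $m$ labeled units form a pilot sample. Pilot means and covariances use divisor $m$.

**Algorithm 1 (Safe shrinkage of SADA).**

1. Compute the pilot covariances $\widehat V$ of $\widehat Y$ and $\widehat H$ of $\widehat Y$ with $Y$. Form $\widehat V^-$ by inverting the eigenvalues above $\ell^{-2}$ and setting the others to zero. Put $\widehat W=\widehat V^-\widehat H$ and $g=\widehat W^\top\widehat Y$. Let $\widehat\Sigma_g,\widehat\Sigma_e$ be the pilot covariances of $g$ and $Y-g$.
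2. Let $\bar g$ be the mean of $g$ over all non-pilot units, and $\bar r$ the mean of $Y-g$ over the labeled ones. Put $\widetilde\theta=\bar g+\bar r$, a sample-split version of SADA.
3. Let $J$ contain the indices $k$ for which $\widehat Y_k-g$ has pilot covariance at most $2\ell^{-2}I$ and $\widehat Y_k-Y$ has pilot mean of norm at most $\ell^{-2}$. If $J$ is empty, or an eigenvalue of $\widehat\Sigma_g$ or $\widehat\Sigma_e$ lies outside $[1/D,D]$, output $\widetilde\theta$.
4. For $k\in J$, let $\widehat a_k$ be the pilot mean of $\sqrt{n'}\,\widehat\Sigma_e^{-1/2}(\widehat Y_k-g)$. Put $\widehat A=\{\widehat a_k:k\in J\}$, and compute $\widehat C$ from (3) using $\rho',\widehat\Sigma_g,\widehat\Sigma_e$.
5. From a fixed countable dense list of pairs $(A',C')$ with $|A'|=|\widehat A|$ and $C'$ positive definite, take the first within $1/n$ of $(\widehat A,\widehat C)$. Take a preassigned $C'$-safe rule within $1/n$ of the supremum defining $\Gamma(A',C')$. Smooth it by Lemma S1 with $u=D^2+2$, obtaining $\widetilde\delta(z)=z+\widetilde\psi(z)$.
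6. Output
$$\widehat\theta^{\,*}=\widetilde\theta+\frac{\widehat\Sigma_e^{1/2}}{\sqrt{n'}}\,\widetilde\psi\left(\sqrt{n'}\,\widehat\Sigma_e^{-1/2}\bar r\right).$$

The countable list serves only to ensure measurability.

### 3.1 Illustration with a scalar mean

Let $p=K=1$, $A=\{0\}$ and $C=\kappa$. Consider soft thresholding, $\delta(z)=\operatorname{sign}(z)(|z|-\sqrt\kappa)_+$.

**Safety.** Since $\psi'\le0$ and $\psi^2\le\kappa$, Stein's identity gives $R(h,\delta)=1+2\mathbb E\psi'+\mathbb E\psi^2\le1+\kappa$.

**Adaptivity.** At zero, the risk is $\mathbb E(|\zeta|-\sqrt\kappa)_+^2\le e^{-\kappa/2}$.

Suppose that 30% of the units are labeled and $\Sigma_g=\Sigma_e=1/2$. Then $\kappa=0.7$ and the risk at zero is about $0.214$. By Theorem 3.2 below, the limiting values of $M_n$ compare as follows.

| Estimator | Limiting $M_n$ |
|---|---|
| Labeled-only mean | $1$ |
| SADA, or the efficiency bound | $0.65$ |
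| Sample mean if all $N$ labels were observed | $0.30$ |
| Algorithm 1 | at most $0.26$ |

Thus a safe estimator can outperform even the fully labeled sample mean.

### 3.2 Theoretical guarantees

In both theorems, $p$ and $K$ are fixed and $C$ is given by (3).

**Theorem 3.1 (Limit of improvement).** *For all sufficiently large $B$, every safe estimator satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal C_B}\Delta_n(\widehat\theta,P)\le\Gamma_{p,K}(C).$$

**Theorem 3.2 (Attainment).** *The estimator $\widehat\theta^{\,*}$ is safe. Moreover:*

*(i) For all positive definite $\Sigma_g,\Sigma_e$ and all $B$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal C_B}\Delta_n(\widehat\theta^{\,*},P)\ge\Gamma_{p,K}(C).$$

*(ii) At each fixed $P\in\mathcal C_B$, $\liminf_n\Delta_n(\widehat\theta^{\,*},P)\ge\Gamma_{p,1}(C)$.*

*(iii) Fix $P\in\mathcal P_B$ under which no prediction equals the best affine predictor of $Y$ from $\widehat Y$ almost surely. Then $M_n(\widehat\theta^{\,*},P)$ converges to the asymptotic covariance of SADA.*

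Hence $\Gamma_{p,K}(C)$ is the exact minimax improvement. Part (ii) shows that its dependence on $K$ comes from predictions that remain difficult to distinguish as $n$ grows.

**Remark 1 (Interpretation).** The estimator is not regular. When a prediction has bias of order $n^{-1/2}$, the estimator's error can exceed that of SADA. Condition (1) keeps this error at or below the labeled-only level.

## 4 The exact gain in high dimensions

We now take $C=\kappa I$ and write $\Gamma_{p,K}(\kappa)$. For general $C$, the gain lies between the values at its smallest and largest eigenvalues. Put
$$L=\sqrt{2p}+2\log K,\qquad c_p=\sqrt{\kappa/L},\qquad s_p=\sqrt{2p}/L.$$

The following intuition explains this scale. Shrinking by a factor $b$ toward a point at distance $d$ creates squared bias $b^2d^2$ in a single direction, and safety limits it to about $\kappa$. The squared distance can be estimated only up to noise of size $\sqrt{2p}$. Searching over $K$ points can conceal a further $2\log K$.

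For $c\ge0$ and $s\in[0,1]$, define
$$\Psi(c,s)=\inf_{\mu>0,\ \tau>0}\left\{\frac{\mu}{1-s+s\tau}+\mathbb E\,\frac1{c+\mu e^{\tau\zeta-\tau^2/2}}\right\}.\tag{4}$$

### 4.1 Theoretical properties

**Assumption 1.** The dimension $p$ tends to infinity, $\log K=o(p)$, and $\kappa$ is bounded away from zero.

**Theorem 4.1 (Exact gain).** *Under Assumption 1, suppose $c_p\to c\in[0,\infty]$ and $s_p\to s$. If $c<\infty$, then*
$$\frac{\Gamma_{p,K}(\kappa)}{c_p}\longrightarrow\Psi(c,s)\in(0,\infty).$$
*If $c=\infty$, then $\Gamma_{p,K}(\kappa)\to1$.*

Every sequence has a subsequence along which $c_p$ and $s_p$ converge, so the theorem covers all regimes allowed by Assumption 1.

**Corollary 4.2 (Thresholds).** *Under Assumption 1:*

*(i) $\Gamma_{p,K}(\kappa)\to0$ if and only if $\kappa=o(\sqrt p+\log K)$.*

*(ii) In that case,*
$$\Gamma_{p,K}(\kappa)\sim2\sqrt\kappa\ \min_{\tau>0}\frac{e^{\tau^2/2}}{(2\log K+\tau\sqrt{2p})^{1/2}}.$$
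*If also $\log K=o(\sqrt p)$, this is asymptotic to $2(e\kappa^2/p)^{1/4}$.*

*(iii) If $\sqrt p=o(\log K)$, then*
$$\Gamma_{p,K}(\kappa)=1-\left(1-\sqrt{\frac{\kappa}{2\log K}}\right)_+^2+o(1).$$

Below the threshold in (i), no safe estimator, regular or otherwise, can guarantee to remove a fixed fraction of the noise term of SADA. Far above it, a safe estimator matches the oracle that knows the correct prediction, as measured by $\Delta_n$.

The attaining rule is explicit. Given $A=\{a_j\}$, put $\varepsilon=L^{-1/4}$ and solve the Q-aggregation problem
$$F(z)=\min_w\Big\{(1-\varepsilon)\sum_jw_j|z-a_j|^2+\varepsilon\Big|z-\sum_jw_ja_j\Big|^2\Big\}\tag{5}$$
over probability vectors $w$. Let $\bar a(z)=\sum_jw_ja_j$ at a minimizer, and set
$$\delta(z)=z+c_p\,\alpha\!\left(\frac{F(z)-p+2\log K}{L}\right)\{\bar a(z)-z\}.\tag{6}$$
For $s>0$, the function $\alpha$ is a truncation of
$$\alpha^*(1-s+sx)=\frac1{c+\mu e^{\tau x-\tau^2/2}},\tag{7}$$
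where $(\mu,\tau)$ minimizes (4). For $s=0$, it is a smoothed step. Multiplying the correction in (6) by a factor $1-o(1)$ makes the rule exactly $\kappa I$-safe.

**Remark 2 (Comparison with safety in trace).** Suppose that only $\operatorname{tr}R(h,\delta)\le p(1+\kappa)$ is required. Then the optimal gain in the Gaussian problem tends to one throughout Assumption 1; see Section S5. The thresholds above are therefore caused by protecting every contrast.

## 5 Discussion

Uniform safety permits an improvement on the efficiency guarantee of SADA in every fixed dimension, and $\Gamma_{p,K}$ is its exact size. In high dimensions, the improvement is substantial precisely when the margin $\kappa$ is at least of order $\sqrt p+\log K$.

The results concern point estimation of means and make no claim about confidence intervals. The limit in $n$ is taken before the limit in $p$. The attaining estimator is designed for asymptotic optimality, and we have not assessed it in small samples. General estimating equations, and the evaluation of $\Gamma_{p,K}$ when $\log K$ is proportional to $p$, are not treated here.

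# SUPPLEMENT

## S1 Proof of Proposition 1

Monotonicity is immediate from (2). For $\eta\ge0$, convexity of the squared error in each direction gives
$$R\left(h,\ z+\frac{\psi(z)}{1+\eta}\right)\preceq\frac{R(h,\delta)+\eta I}{1+\eta}.\tag{S1}$$
This operation turns a $(1+\eta)C$-safe rule into a $C$-safe rule, whose gain is at least the original gain divided by $1+\eta$. Hence
$$\Gamma(A,(1+\eta)C)\le(1+\eta)\Gamma(A,C).\tag{S2}$$
Every $C'$ sufficiently close to a positive definite $C$ satisfies $C/(1+\eta)\preceq C'\preceq(1+\eta)C$. Continuity follows.

For positivity, let $\eta=\min\{\lambda_{\min}(C)^{1/2},(K\sqrt\pi)^{-1}\}$. Modify only the first coordinate of $z$, adding
$$f(z_1)=-\frac\eta K\sum_{a\in A}\{2\Phi(z_1-a^{(1)})-1\},$$
where $\Phi$ is the standard normal distribution function and $a^{(1)}$ is the first coordinate of $a$. The risk matrix is diagonal. Its first entry is $1+2\mathbb Ef'+\mathbb Ef^2\le1+\eta^2$, and the others equal one, so the rule is $C$-safe. At each $a\in A$, we have $-\mathbb Ef'\ge\eta/(K\sqrt\pi)$. The gain is therefore at least $\eta/(pK\sqrt\pi)$, whatever $A$ is. ∎

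## S2 Proof of Theorem 3.1

Fix $A=\{a_1,\dots,a_K\}$, allowing repetitions. For $\nu,h\in\mathbb R^p$, consider
$$X\sim\mathcal N(\nu,\Sigma_g),\qquad Y=X+\Sigma_e^{1/2}(h/\sqrt n+\xi),\qquad \widehat Y_k=X+\Sigma_e^{1/2}a_k/\sqrt n,$$
with $\xi$ independent of $X$. The central moments do not depend on $\nu,h,A$ or $n$. For large $B$, these laws belong to $\mathcal P_B$, and they belong to $\mathcal C_B$ when $h\in A$. The target is $\theta=\nu+\Sigma_e^{1/2}h/\sqrt n$.

The statistics
$$\bar X=\frac1N\sum_{i=1}^NX_i,\qquad Z=\frac{\Sigma_e^{-1/2}}{\sqrt n}\sum_{i=1}^n(Y_i-X_i)\sim\mathcal N(h,I)$$
are independent and jointly sufficient. By Rao–Blackwell, we may assume that $\widehat\theta$ depends only on them.

Give $\nu$ the prior $\mathcal N(0,\Sigma_g)$. Its posterior mean is $N\bar X/(N+1)$, and its posterior covariance is $\Sigma_g/(N+1)$. Define
$$\delta_n(z)=\sqrt n\,\Sigma_e^{-1/2}\,\mathbb E\{\widehat\theta(\bar X,z)-N\bar X/(N+1)\},$$
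where the expectation uses the marginal law of $\bar X$, which is free of $h$. Conditioning on the data and then applying Jensen's inequality gives
$$\mathbb E_\nu M_n\succeq\frac n{N+1}\Sigma_g+\Sigma_e^{1/2}R(h,\delta_n)\Sigma_e^{1/2}\qquad\text{for all }h.$$
By (1) and positive definiteness of $C$, the rule $\delta_n$ is $(1+\eta_n)C$-safe for some nonnegative $\eta_n\to0$. The same display at $h\in A$, together with (S2), yields
$$\inf_{P\in\mathcal C_B}\Delta_n\le\min_{a\in A}\{1-\operatorname{tr}R(a,\delta_n)/p\}+o(1)\le\Gamma(A,C)+o(1).$$
Take the upper limit and then the infimum over $A$. ∎

## S3 Proof of Theorem 3.2

We first show that Gaussian rules can be smoothed at little cost. Constants in this section may depend on $p$, $K$ and $B$.

**Lemma S1.** *Suppose $u\ge2$ and $R(h,\delta)\preceq uI$ for all $h$. There is a smooth rule $\widetilde\delta(z)=z+\widetilde\psi(z)$ with*
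$$R(h,\widetilde\delta)\preceq R(h,\delta)+O(u^{-1})I\qquad\text{for all }h,$$
*such that $\widetilde\psi$ and its derivatives through order three are bounded by $O(u^{11})$.*

*Proof.* Put $\psi_1=\psi\mathbf 1\{|\psi|\le u^2\}$. Since $\mathbb E_h|\psi|^2=O(u)$, truncation occurs with probability $O(u^{-3})$. It adds at most $\mathbb E[\xi^{\otimes2}\mathbf 1\{|\psi|>u^2\}]\preceq O(u^{-3/2})I$ to the risk.

Let $\sigma=u^{-3}$ and $\widetilde\psi(z)=\mathbb E\psi_1(z+\sigma\xi)$. Differentiating the Gaussian kernel gives the derivative bounds. By Jensen's inequality,
$$R(h,\widetilde\delta)\preceq\mathbb E\{\xi'+\psi_1(h+\xi')\}^{\otimes2},\qquad \xi'\sim\mathcal N(0,(1+\sigma^2)I).$$
The chi-squared divergence of the law of $\xi'$ from that of $\xi$ is $(1-\sigma^4)^{-p/2}-1=O(\sigma^4)$. By Cauchy–Schwarz, replacing $\xi'$ by $\xi$ changes the right side by $O(\sigma^2u^4)=O(u^{-2})$. ∎

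*Proof of Theorem 3.2.* Let $\mathcal E$ be the event that the pilot mean and covariance of $(Y,\widehat Y)$ are within $n^{-1/4}$ of their population values. Until the last step, all bounds are uniform over the class under consideration.

**Reduction to $\mathcal E$.** Since $\widehat V^-\widehat V\widehat V^-=\widehat V^-$, the pilot cross-covariance of $g$ and $Y-g$ is zero. Thus $\widehat\Sigma_g+\widehat\Sigma_e$ is the pilot covariance of $Y$. Also, $\ell^{-2}\widehat W^\top\widehat W\preceq\widehat\Sigma_g$. It follows that $\mathbb E\|\widehat W\|^4=O(\ell^4)$, and that $\|\widehat W\|=O(\ell)$ on $\mathcal E$.

Given any pilot sample,
$$n'\,\mathbb E(|\widehat\theta^{\,*}-\theta|^2\mid\text{pilot})\le O(1+\|\widehat W\|^2)+D^{O(1)}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal E^c)=O(\ell/\sqrt n)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to $M_n$.

**Gaussian approximation.** Condition on a pilot sample in $\mathcal E$, and put
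$$U_1=\sqrt{n'}(\bar g-\mathbb Eg),\qquad U_2=\sqrt{n'}\{\bar r-\mathbb E(Y-g)\}.$$
The vector $(U_1,U_2)$ is a sum of independent centered vectors whose third and fourth absolute moments sum to $O(\ell^4/\sqrt n)$. Its covariance differs from $\operatorname{diag}(\rho'\widehat\Sigma_g,\widehat\Sigma_e)$ by $O(\ell^2n^{-1/4})$. If the algorithm stops at step 3, its conditional error matrix, multiplied by $n'$, is therefore
$$\rho'\widehat\Sigma_g+\widehat\Sigma_e+o(1).\tag{S3}$$

Otherwise, with $h=\sqrt{n'}\,\widehat\Sigma_e^{-1/2}\mathbb E(Y-g)$,
$$\sqrt{n'}(\widehat\theta^{\,*}-\theta)=U_1+U_2+\widehat\Sigma_e^{1/2}\widetilde\psi(h+\widehat\Sigma_e^{-1/2}U_2).$$
The square of any unit projection of this expression has second and third derivatives bounded by $D^{O(1)}(1+|U_1|+|U_2|)$, uniformly in $h$.

Replace the summands one at a time by Gaussian vectors with the same covariances. Third-order Taylor expansion bounds the total change in expectation by $D^{O(1)}O(\ell^4/\sqrt n)$. Interpolating between the two Gaussian covariance matrices costs a further $D^{O(1)}O(\ell^2n^{-1/4})$. The scaled conditional error matrix is thus
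$$\rho'\widehat\Sigma_g+\widehat\Sigma_e^{1/2}R(h,\widetilde\delta)\widehat\Sigma_e^{1/2}+o(1).\tag{S4}$$

**Safety.** By construction, $R(h,\widetilde\delta)\preceq I+\widehat C+o(1)I$. Both (S3) and (S4) are consequently at most $\widehat\Sigma_g+\widehat\Sigma_e+o(1)I\preceq\operatorname{var}(Y)+o(1)I$. Since $n/n'\to1$, condition (1) follows.

**Part (i).** Let $P\in\mathcal C_B$ and $\widehat Y_k=\mathbb E(Y\mid X)$. Write $\widehat Y_k=E_k^\top\widehat Y$, $V=\operatorname{var}(\widehat Y)$ and $H=\operatorname{cov}(\widehat Y,Y)$. Then $H=VE_k$. On $\mathcal E$, we have $\widehat H=\widehat VE_k+\Xi$ with $\|\Xi\|=O(n^{-1/4})$.

Let $\Pi=\widehat V^-\widehat V$. The pilot covariance of $\widehat Y_k-g$ is
$$E_k^\top(I-\Pi)\widehat VE_k+\Xi^\top\widehat V^-\Xi\preceq(1+o(1))\ell^{-2}I.$$
Its population covariance obeys the same bound. Since also $\mathbb E\widehat Y_k=\mathbb EY$, we have $k\in J$ for large $n$. Moreover, $\widehat\Sigma_g\to\Sigma_g$, $\widehat\Sigma_e\to\Sigma_e$ and $C'\to C$, and the algorithm passes step 3.

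Let $e$ be $\mathbb E\widehat Y$ minus its pilot mean. Then $e$ lies in the range of $V$, and $\mathbb E(e^\top V^+e)\le Kp/m$, where $V^+$ is the Moore–Penrose inverse. Since
$$h-\widehat a_k=\sqrt{n'}\,\widehat\Sigma_e^{-1/2}(E_k-\widehat W)^\top e$$
and $\|V^{1/2}(E_k-\widehat W)\|=O(1/\ell)$ on $\mathcal E$, we obtain $\mathbb E[|h-\widehat a_k|\mathbf 1_{\mathcal E}]=O(\ell^{-1/2})$.

The function $\operatorname{tr}R(\cdot,\widetilde\delta)$ has Lipschitz constant $D^{O(1)}=o(\ell^{1/2})$. We may therefore replace $h$ by the corresponding point of $A'$ at an expected cost of $o(1)$. The gain there is at least $\Gamma(A',C')-o(1)\ge\Gamma_{p,K}(C)-o(1)$, by Proposition 1. Substitution in (S4) proves (i).

**Parts (ii) and (iii).** Fix $P$. The range of $\widehat V$ is almost surely contained in that of $V$. Hence, on $\mathcal E$, $\widehat V^-\to V^+$ and $\widehat W\to V^+H$. For large $n$, step 3 then excludes every prediction that differs from the best affine predictor.

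In (ii), all retained predictions coincide almost surely. Thus $|A'|=1$, and the preceding argument gives $\Gamma_{p,1}(C)$. In (iii), $J$ is empty, and (S3) converges to $\operatorname{var}(Y)-(1-\rho)H^\top V^+H$. This is the asymptotic covariance of SADA. ∎

## S4 Proof of Theorem 4.1

We first solve a one-dimensional problem. We then construct a rule and prove the matching converse.

Let $\mathcal A(c,s)$ be the class of bounded, nonincreasing Lipschitz functions $\alpha:\mathbb R\to[0,\infty)$ that vanish on a right half-line and satisfy
$$c\sup\alpha<1,\qquad \sup_{t\ge0}\,t\,\mathbb E\alpha(t+s\zeta)^2\le1.$$
Put $\mathcal V(\alpha)=\mathbb E(2\alpha-c\alpha^2)(1-s+s\zeta)$.

**Lemma S2.** *For $c<\infty$, we have $\sup_{\alpha\in\mathcal A(c,s)}\mathcal V(\alpha)\ge\Psi(c,s)>0$.*

*Proof.* If $s=0$, Jensen's inequality and the limit $\tau\downarrow0$ give
$$\Psi(c,0)=\inf_{\mu>0}\Big\{\mu+\frac1{c+\mu}\Big\}=\begin{cases}2-c,&c\le1,\\ 1/c,&c\ge1.\end{cases}\tag{S5}$$
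Take $\alpha=(1-\eta)/\max(1,c)$ on $(-\infty,1]$, decreasing linearly to zero at $1+\eta$, and let $\eta\downarrow0$.

Now let $s>0$. Write $t_\tau=1-s+s\tau$ and $\Lambda_\tau=e^{\tau\zeta-\tau^2/2}$, and let $Q(\mu,\tau)$ be the expression minimized in (4). We claim that its infimum is attained with $\mu,\tau>0$.

If $c=0$, then $Q=\mu/t_\tau+e^{\tau^2}/\mu$. Hence
$$\Psi(0,s)=2\min_{\tau>0}e^{\tau^2/2}t_\tau^{-1/2},\tag{S6}$$
with minimizer in $(0,1)$ determined by $2\tau t_\tau=s$.

If $c>0$, choose $\tau$ with $t_\tau>c^2$. Then $\partial_\mu Q(0,\tau)<0$, so $\inf Q<1/c$. Along a minimizing sequence, $Q\ge1/(c+\mu)$ keeps $\mu$ away from zero, and eventually $\mu\le t_\tau/c$. If $\tau\to\infty$, this forces $\mu\Lambda_\tau\to0$ almost surely and $\liminf Q\ge1/c$, a contradiction. A minimizing limit point therefore exists with $\mu>0$, $\tau\ge0$ and $t_\tau>0$. The value $\tau=0$ would require $s<1$, and is excluded by $\partial_\tau Q(\mu,0)=-\mu s/(1-s)^2<0$. This proves the claim, and hence $\Psi>0$.

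Define $\alpha^*$ by (7) at a minimizer, and put $f(t)=\mathbb E\alpha^*(t+s\zeta)^2$. By a Gaussian change of measure,
$$f(t_{\tau'})=\mathbb E\frac{\Lambda_{\tau'}}{(c+\mu\Lambda_\tau)^2}.$$
The equations $\partial_\mu Q=\partial_\tau Q=0$ thus read
$$f(t_\tau)=1/t_\tau,\qquad f'(t_\tau)=-1/t_\tau^2.$$
The function $(\alpha^*)^2$ is log-concave, and convolution with a Gaussian density preserves log-concavity (Prékopa, 1973). Therefore $tf(t)$ is log-concave on $(0,\infty)$. It is stationary at $t_\tau$, with value one, so $tf(t)\le1$ for all $t\ge0$. Furthermore,
$$\mathcal V(\alpha^*)=\mathbb E\frac1{c+\mu\Lambda_\tau}+\mu f(t_\tau)=\Psi(c,s).$$
The functions $\min\{(\alpha^*-\eta)_+,1/\eta\}$ belong to $\mathcal A(c,s)$. Dominated convergence as $\eta\downarrow0$ completes the proof. ∎

**Lemma S3 (Construction).** *Under the hypotheses of Theorem 4.1 with $c<\infty$, every $\alpha\in\mathcal A(c,s)$ satisfies $\liminf\Gamma_{p,K}(\kappa)/c_p\ge\mathcal V(\alpha)$.*

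*Proof.* Use rule (6), and choose $x_0>0$ such that $\alpha$ vanishes on $[x_0,\infty)$. All bounds below are uniform in $A$, $h$ and the unit vector $v$. We may assume $\varepsilon\le1/4$.

**Step 1: deterministic bounds.** Problem (5) has the form
$$F(z)=|z|^2+\min_y\{\varepsilon|y|^2+q(y)-2z^\top y\},$$
where $q$ is a closed convex function whose domain is the convex hull of $A$. Strong convexity shows that $\bar a$ is unique and $1/\varepsilon$-Lipschitz. Also, $\nabla F=2(z-\bar a)$.

Write $z=h+\xi$, $d_j=a_j-h$ and $\bar d=\bar a(z)-h$. At minimizing weights,
$$G:=F(z)-|\xi|^2=(1-\varepsilon)\sum_jw_j|d_j|^2+\varepsilon|\bar d|^2-2\xi^\top\bar d,\qquad \nabla_\xi G=-2\bar d.$$
Let $d_j^\perp$ be the component of $d_j$ orthogonal to $v$. With $0/0=0$, define
$$\Omega=\max_j\frac{|\xi^\top d_j|}{|d_j|},\qquad \Omega_v=\max_j\frac{|\xi^\top d_j^\perp|}{|d_j^\perp|}.$$
A union bound using $\mathbb P(|\zeta|>x)\le e^{-x^2/2}$ gives
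$$\mathbb E(\Omega^2-2\log K)_+\le2,\qquad \mathbb E(\Omega_v^2-2\log K)_+\le2.$$

Since $\tfrac34x^2-2\Omega x\ge\tfrac12x^2-4\Omega^2$, Jensen's inequality yields
$$|\bar d|^2\le2G+8\Omega^2.\tag{S7}$$
Applying Jensen's inequality along $v$, and completing the square in each $|d_j^\perp|$, gives the directional bound
$$G\ge(v^\top\bar d)^2-2(v^\top\xi)(v^\top\bar d)-\frac{\Omega_v^2}{1-\varepsilon}.$$
Put
$$\beta=v^\top(\bar a-z),\qquad T=\frac{G+2\log K}L,\qquad S=\frac{|\xi|^2-p}L.$$
The argument of $\alpha$ in (6) is $T+S$. The directional bound implies
$$\frac{\beta^2}L\le T+r,\qquad r=\frac{(v^\top\xi)^2+\{\Omega_v^2/(1-\varepsilon)-2\log K\}_+}{L},\qquad \mathbb Er=o(1).\tag{S8}$$

**Step 2: safety.** Abbreviating $\alpha(T+S)$ by $\alpha$, we have
$$v^\top R(h,\delta)v=1+2c_p\mathbb E\{(v^\top\xi)\alpha\beta\}+c_p^2\mathbb E(\alpha^2\beta^2).\tag{S9}$$
Almost everywhere, $|\partial_v\beta|\le1+1/\varepsilon$ and $\partial_v(T+S)=-2\beta/L$. On $\{T+S\le x_0\}$, inequality (S8) gives $\beta^2/L\le x_0+|S|+r$. Stein's identity therefore bounds the middle term of (S9) by $O(c_p/\varepsilon)=O(\sqrt\kappa L^{-1/4})=o(\kappa)$.

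By (S8), the last term is at most $\kappa[\mathbb E\{T_+\alpha(T+S)^2\}+o(1)]$. We show that this expectation is at most $1+o(1)$. Inequality (S8) gives $\mathbb ET\ge-o(1)$. The Gaussian Poincaré inequality and (S7) give
$$\operatorname{var}(T)\le\frac{4\mathbb E|\bar d|^2}{L^2}=O\left(\frac{1+|\mathbb ET|}L\right).$$
Along any sequence of choices of $(A,h)$, pass to a subsequence on which $\mathbb ET\to t\in[0,\infty]$. Then $T\to t$ in probability, while $S\to s\zeta$ in distribution.

The variables $T_+\alpha(T+S)^2$ are bounded by $(\sup\alpha)^2(x_0+|S|)$, and $\mathbb ES^2\le1$. They are thus uniformly integrable. Their expectations tend to zero if $t=\infty$, and to $t\,\mathbb E\alpha(t+s\zeta)^2\le1$ otherwise. Hence $\delta$ is $(1+o(1))\kappa I$-safe, uniformly in $A$.

**Step 3: gain.** Let $h\in A$. Putting all weight on $h$ in (5) shows that $G\le0$. Thus $T\le1-s_p$, and (S7) gives $\mathbb E|\bar d|^2=O(L)$.

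Set $b=c_p\alpha(T+S)$ and $b_0=c_p\alpha(1-s_p+S)$. For large $p$, we have $0\le b_0\le b\le1$ and $b=O(c_p)$. Since $\delta-h=(1-b)\xi+b\bar d$,
$$p-\operatorname{tr}R(h,\delta)\ge\mathbb E\{(2b_0-b_0^2)|\xi|^2\}-O\{c_p(\sqrt{pL}+L)\}.$$
Divide by $pc_p$. As $L=o(p)$ and $|\xi|^2/p\to1$ in mean, the right side tends to $\mathcal V(\alpha)$. Finally, (S1) makes the rule exactly $\kappa I$-safe without changing this lower limit. ∎

**Lemma S4 (Converse).** *Under the hypotheses of Theorem 4.1 with $c<\infty$, $\limsup\Gamma_{p,K}(\kappa)/c_p\le\Psi(c,s)$.*

*Proof.* Let $q_v$ denote the density of $\mathcal N(0,(1+v)I)$, and write $\mathbb E_v$ for expectation under it. For $A=\{a_1,\dots,a_K\}$, put $q_A(z)=K^{-1}\sum_jq_0(z-a_j)$.

**Step 1: choice of the points.** We find $v_0\ge0$ and $A$ such that $pv_0/L\to1-s$ and
$$\int\frac{|z|^2}p|q_A-q_{v_0}|\,dz+\frac{2\sqrt{1+\kappa}}{pK}\sum_j|a_j|=o(c_p).\tag{S10}$$
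If $s=1$, take $v_0=0$ and every $a_j=0$.

Otherwise, $\log K$ is of order $L$. Put $u=(\log K)^{3/4}$ and $v_0=2(\log K-2u)/p$, and draw the $a_j$ independently from $\mathcal N(0,v_0I)$. Let $\imath(a,z)=\log\{q_0(z-a)/q_{v_0}(z)\}$.

Split each summand in $q_A/q_{v_0}=K^{-1}\sum_je^{\imath(a_j,z)}$ according to whether $\imath\le\log K-u$. For each $z$, the average of the lower parts has variance at most $e^{-u}$. Bounding the upper parts by their means gives
$$\mathbb E\int|q_A-q_{v_0}|\le e^{-u/2}+2\,\mathbb P\{\imath(a_1,a_1+\xi)>\log K-u\}.$$
The variable in this probability has the law of
$$\frac p2\log(1+v_0)+\sqrt{\frac{v_0}{1+v_0}}\sum_{i=1}^p\zeta_i\zeta_i',$$
where all $\zeta_i,\zeta_i'$ are independent standard normal variables. Its mean is at most $\log K-2u$, and its eighth central moment is $O((\log K)^4)$. Markov's inequality gives $\mathbb E\int|q_A-q_{v_0}|=O(L^{-2})$.

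Since $\mathbb Eq_A=q_{v_0}$, Cauchy–Schwarz bounds the expectation of the first term in (S10) by $O(L^{-1})=o(c_p)$. The second has expectation $O(\sqrt{\kappa L}/p)=o(c_p)$. Some realization of $A$ therefore satisfies (S10).

**Step 2: a bound on the gain.** Let $\delta(z)=z+\psi(z)$ be any $\kappa I$-safe rule, and put $y(z)=-z^\top\psi(z)/p$. Its gain at $a$ is
$$\frac1p\mathbb E\{-2Z^\top\psi-|\psi|^2\}+\frac2p a^\top\mathbb E\psi,\qquad Z\sim\mathcal N(a,I).$$
Safety bounds the norm of the bias $\mathbb E\psi$ by $\sqrt{1+\kappa}$. Also,
$$\frac{-2z^\top\psi-|\psi|^2}p\le\left(2y-\frac{py^2}{|z|^2}\right)_+\le\frac{|z|^2}p.$$
Averaging over $A$ and using (S10), we find that the smallest gain on $A$ is at most
$$\mathbb E_{v_0}\left(2y-\frac{py^2}{|Z|^2}\right)_++o(c_p).\tag{S11}$$

**Step 3: the constraint in direction $h$.** Fix $\tau>0$, and set $v=v_0+\tau\sqrt{2/p}$ and $w=v/(1+v)$. Then $v\to0$ and $pv/L\to t_\tau=1-s+s\tau$.

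Average $h^\top R(h,\delta)h\le(1+\kappa)|h|^2$ over $h\sim\mathcal N(0,vI)$. Since $\mathbb E(h^\top\xi)^2=pv$,
$$\mathbb E\{(h^\top\psi)^2+2(h^\top\xi)(h^\top\psi)\}\le\kappa pv.$$
All terms are integrable, because safety bounds $\mathbb E(|\psi|^2\mid h)$ uniformly in $h$. Given $Z$, the law of $h$ is $\mathcal N(wZ,wI)$. Its moments give
$$\mathbb E\{(h^\top\psi)^2\mid Z\}\ge(wpy)^2,\qquad \mathbb E\{(h^\top\xi)h\mid Z\}=w\,e(Z)Z,$$
where $e(Z)=w\{(1-w)|Z|^2-p\}+1-2w$. Consequently,
$$\mathbb E_v\{(wpy)^2-2wpy\,e(Z)\}\le\kappa pv.$$
Here $(1-w)|Z|^2\sim\chi_p^2$, so $\mathbb E_ve(Z)^2\le1+2pw^2=o(L)$. Cauchy–Schwarz now gives $wp(\mathbb E_vy^2)^{1/2}\le\sqrt{\kappa pv}+o(\sqrt L)$. Since $\kappa$ is bounded away from zero,
$$\mathbb E_vy^2\le(1+o(1))\,c_p^2/t_\tau,\tag{S12}$$
uniformly over safe rules.

**Step 4: change of measure.** Let $\Lambda=q_v/q_{v_0}$ and fix $\mu>0$. Completing the square gives
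$$\frac1{c_p}\left(2y-\frac{py^2}{|z|^2}\right)_+\le\frac{\mu\Lambda y^2}{c_p^2}+\frac1{c_p\,p/|z|^2+\mu\Lambda}.$$
By (S11) and (S12),
$$\frac{\Gamma(A,\kappa I)}{c_p}\le\frac\mu{t_\tau}+\mathbb E_{v_0}\frac1{c_p\,p/|Z|^2+\mu\Lambda}+o(1).$$

Under $q_{v_0}$, we have $\Lambda=(1-r)^{p/2}e^{r\chi_p^2/2}$, where $r=(v-v_0)/(1+v)=(\tau+o(1))\sqrt{2/p}$. Hence $\Lambda$ converges in distribution to $e^{\tau\zeta-\tau^2/2}$, while $|Z|^2/p\to1$ in probability. Moreover,
$$\mathbb E_{v_0}\Lambda^{-2}=(1-r)^{-p}(1+2r)^{-p/2}\longrightarrow e^{3\tau^2}.$$
The integrands are at most $(\mu\Lambda)^{-1}$ and so are uniformly integrable. The upper bound therefore converges to the expression in braces in (4). Taking the infimum over $\mu$ and $\tau$ proves the lemma. ∎

*Proof of Theorem 4.1.* For $c<\infty$, combine Lemmas S2–S4.

For $c=\infty$, let $\alpha_0$ equal one on $(-\infty,x_0-1]$ and decrease linearly to zero at $x_0$. Given $\eta\in(0,1)$, the function $(1-\eta)\alpha_0/c'$ belongs to $\mathcal A(c',s)$ for all sufficiently large finite $c'$. Monotonicity and Lemma S3, applied with margin $c'^2L$, give
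$$\liminf\Gamma_{p,K}(\kappa)\ge(1-\eta^2)\,\mathbb P(1-s+s\zeta\le x_0-1).$$
Let $x_0\to\infty$ and $\eta\downarrow0$. ∎

## S5 Proofs of Corollary 4.2 and Remark 2

It suffices to consider subsequences along which $c_p$ and $s_p$ converge. Part (i) follows from Theorem 4.1 because $\Psi$ is positive and finite.

The first expression in (ii) equals $c_p\Psi(0,s_p)$, by (S6). The function $\Psi(0,\cdot)$ is continuous on $[0,1]$, since its reciprocal is
$$\tfrac12\max_{0\le\tau\le1}e^{-\tau^2/2}(1-s+s\tau)^{1/2}.$$
This proves the first assertion. At $s=1$, the optimal value is $\tau=1/\sqrt2$, so $\Psi(0,1)=2(2e)^{1/4}$, which proves the second.

In (iii), we have $s=0$, and (S5) gives $c\Psi(c,0)=1-(1-c)_+^2$. The case $c=\infty$ follows directly from Theorem 4.1.

For Remark 2, replace $c_p\alpha$ in (6) by the cutoff $\alpha_0$ above. By convexity,
$$|\delta-h|^2\le(1-\alpha_0)|\xi|^2+\alpha_0|\bar d|^2.$$
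Where $\alpha_0>0$, we have $G\le L(x_0+|S|)$. Thus (S7) gives $\mathbb E(\alpha_0|\bar d|^2)=O(L)=o(p)$, uniformly in $h$ and $A$. The trace constraint therefore holds for large $p$.

At $h\in A$, we have $T\le1$, so
$$\operatorname{tr}R(h,\delta)/p\le\mathbb P(S>x_0-2)+o(1)\le(x_0-2)^{-2}+o(1)$$
for $x_0>2$. Since $x_0$ is arbitrary, the optimal gain under the trace constraint tends to one. ∎
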